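# Merging Norm Penalties into a Single Norm for Signal Estimation in Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Choosing the best of many regularizers is a nonconvex operation, and $l^0$ optimization is its basic example. We show that, up to a constant factor, this choice can be replaced by least squares with one norm penalty. Take countably many closed, convex, positively homogeneous penalties on $\mathbf R^n$, with weights $L_j$ satisfying $\sum_j e^{-L_j}\le 1$, and white Gaussian noise of known variance $\sigma^2$. There is a norm whose mean squared error, for every signal, every $\sigma$ and every $j$, is at most an absolute constant times the error of penalty $j$ plus $\sigma^2(\mathrm{df}_j+L_j+1)$. Here $\mathrm{df}_j$ denotes degrees of freedom. For the noise sensitivity, which is the largest ratio of error to $\sigma^2$, the term $\mathrm{df}_j$ can be dropped. We deduce norms for sparse low-rank matrices, for regular points of smooth conic models, and for signals that are sparse in an unknown basis. In the last two cases the noise sensitivity is at most the number of parameters times a logarithm of the dimensions and the conditioning. The norms come from a variational problem, and we give no efficient algorithm for evaluating them.

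**Key words:** sparse signal; model selection; norm penalty; unknown basis; optimal transport

## I. INTRODUCTION

Suppose that we observe

$$x=\theta+\sigma\xi\in\mathbf R^n, \tag{1}$$

where $\xi$ is standard Gaussian and $\sigma>0$ is known, and we wish to estimate $\theta$. Prior information on $\theta$ is commonly used in one of two ways.

The first is to list candidate models and select one. When $\theta=As$ for a given matrix $A$ and a sparse vector $s$, this leads to

$$\min_s\ \|x-As\|^2+\mu\|s\|_0, \tag{2}$$

where $\|s\|_0$ counts nonzero entries. Selection among $M$ subspaces adds an error of order $\sigma^2\log M$, however the subspaces are positioned. But the criterion is nonconvex, and its optimizer jumps as the data vary.

The second is to fix a convex penalty $h$ and compute

$$\hat\theta_h(x)=\arg\min_z\ \|x-z\|^2+2\sigma h(z). \tag{3}$$

When $h$ is a norm, this is the maximum a posteriori estimator for a log-concave prior. It is a 1-Lipschitz function of the data. The $l^1$ norm is the standard choice for sparse signals, and its guarantees require conditions on $A$.

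Balan et al. (2005) proposed to connect the two approaches by designing the convex problem for the purpose. For invertible $A$ they constructed an $l^1$ problem with a different matrix, whose optimizer has the same support as that of (2) on certain open sets of data. They left open how large these sets are and what happens for redundant $A$. They also described the problem behind their work, in which $A$ must be estimated together with many sparse coefficient vectors.

We ask how far a designed convex problem can replace selection, when the two are compared by estimation error. Our main theorem applies to selection among arbitrary norm-penalized estimators, with no assumption on how the penalties are related. It therefore reaches curved models, which no finite list of low-dimensional subspaces contains. One of them is the set of products $AS$ with $A$ unknown and $S$ sparse and nondegenerate. The result is an existence theorem. It does not assert that supports agree or that the resulting convex problem is tractable.

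Section II reviews earlier work. All results are stated in Section III and proved in Section IV. Section V gives two examples that limit possible improvements, and Section VI concludes.

## II. RELATED WORK

Donoho and Huo (2001) proved that $l^0$ and $l^1$ optimization agree for sufficiently sparse noiseless signals in incoherent dictionaries. In noise, selection among subspaces needs no incoherence (Birgé and Massart, 2001), and neither does exponential weighting of projections (Leung and Barron, 2006). We use weights $L_j$ as these authors do. Their estimators are not in general of the form (3).

Several natural classes of convex penalties cannot match selection. Zhang et al. (2017) constructed matrices $A$ on which every coordinate-separable convex penalty fails. Kelner et al. (2022) proved lower bounds for preconditioned $l^1$ problems. Positive results for group norms and for enlarged dictionaries appear in the work of Rao et al. (2012) and Kelner et al. (2023). Their bounds depend on conditioning or on the size of the signal.

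The obstacle persists for other models. Oymak et al. (2015) showed that weighted sums of the $l^1$ and nuclear norms can need order $\min(k^2,n)$ Gaussian measurements to recover a rank-one $n\times n$ matrix supported on a $k\times k$ block. A nonconvex method needs only order $k\log(en/k)$. Kliesch et al. (2019) studied such combinations of norms further. Richard et al. (2014) designed a norm that is nearly optimal in the rank-one case, with bounds that depend on the smallest nonzero entries of the factors.

For smooth manifolds, Baraniuk and Wakin (2009) showed that few random measurements preserve distances. This yields recovery by a nonconvex search. Bach et al. (2008) proposed convex formulations for an unknown dictionary. We know of no earlier norm that attains the parameter count of these models up to a logarithm, and no earlier theorem that merges arbitrary norms at logarithmic cost.

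The description of noise sensitivity by subdifferentials is due to Oymak and Hassibi (2016). Its use in compressed sensing follows Chandrasekaran et al. (2012) and Tropp (2015). Our proof maximizes a functional over convex bodies, as in variational treatments of Minkowski problems (see Huang et al., 2021, for Gaussian measure). It then interpolates transport maps in the manner of McCann (1997), with the integration by parts used by Talagrand (1996).

## III. MAIN RESULTS

A *penalty* will mean a function

$$h(z)=\sup_{w\in P}\langle w,z\rangle,$$

where $P\subset\mathbf R^n$ is nonempty, closed and convex. These are exactly the proper, closed, convex, positively homogeneous functions. The value $+\infty$ is allowed. The subdifferential is $\partial h(z)=\{w\in P:\langle w,z\rangle=h(z)\}$, and Moreau's decomposition gives

$$\hat\theta_h(x)=x-\sigma\,\mathrm{Proj}_P(x/\sigma). \tag{4}$$

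Under model (1), define the normalized risk and the degrees of freedom by

$$R_h(\theta,\sigma)=\sigma^{-2}\,\mathbf E\|\hat\theta_h-\theta\|^2,\qquad \mathrm{df}_h(\theta,\sigma)=\sigma^{-1}\,\mathbf E\langle\xi,\hat\theta_h\rangle .$$

Define the *noise sensitivity* by

$$D_h(\theta)=\mathbf E\,\mathrm{dist}^2(\xi,\partial h(\theta)),$$

with value $+\infty$ when $\partial h(\theta)$ is empty. It is unchanged when $\theta$ is multiplied by a positive number. Throughout, $C$ denotes an absolute constant. Spaces of matrices carry the Frobenius norm $\|\cdot\|_F$, while $\|\cdot\|$ applied to a linear or bilinear map is its operator norm.

The following known facts explain the role of $D_h$.

**Proposition 1.** *Let $h$ be a penalty and $\theta\in\mathbf R^n$.*

*(a) For every $y$ and $\sigma$, $\ \mathbf E\|\hat\theta_h-\theta\|^2\le\|\theta-y\|^2+\sigma^2D_h(y)$.*

*(b) $D_h(\theta)=\sup_{\sigma>0}R_h(\theta,\sigma)$.*

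*(c) Suppose $h$ is a norm, $u>0$, and $\Gamma$ is a standard Gaussian $p\times n$ matrix with $p>1+(\sqrt{D_h(\theta)}+u)^2$. With probability at least $1-e^{-u^2/2}$, the vector $\theta$ is the unique minimizer of $h(z)$ subject to $\Gamma z=\Gamma\theta$.*

Our central result is the following.

**Theorem 2.** *Let $(h_j)$ be a finite or countable family of penalties on $\mathbf R^n$, and let $\sum_je^{-L_j}\le1$. There is a norm $N$ on $\mathbf R^n$ such that, for every $j$, every $\theta$ and every $\sigma>0$,*

$$R_N(\theta,\sigma)\le C\big(R_{h_j}(\theta,\sigma)+\mathrm{df}_{h_j}(\theta,\sigma)+L_j+1\big), \tag{5}$$

$$D_N(\theta)\le C\big(D_{h_j}(\theta)+L_j+1\big). \tag{6}$$

**Remark 3.** Problem (2) corresponds to the simplest family. Let $A$ be any $n\times m$ matrix. For a set $I$ of $k$ columns, let $h_I$ be zero on their span and $+\infty$ elsewhere, so that $D_{h_I}\le k$ on the span. Take $L_\emptyset=1$ and $L_I=k\log(e^2m/k)$ for $k\ge1$. Since $\binom mk\le(em/k)^k$, we have $\sum e^{-L_I}\le e^{-1}+\sum_{k\ge1}e^{-k}<1$. Then (6) and Proposition 1(a) give

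$$\mathbf E\|\hat\theta_N-\theta\|^2\le\min_s\big\{\|\theta-As\|^2+C\sigma^2\big(1+\|s\|_0\log(em)\big)\big\}.$$

Merging nuclear norms handles two structures at once.

**Corollary 4.** *Let $A_1\in\mathbf R^{n_1\times m_1}$ and $A_2\in\mathbf R^{n_2\times m_2}$ be arbitrary. There is a norm $N$ on $\mathbf R^{n_1\times n_2}$ such that, whenever $S$ has rank $r\ge1$, $k_1$ nonzero rows and $k_2$ nonzero columns,*

$$D_N(A_1SA_2^{\mathsf T})\le C\Big(r(k_1+k_2)+k_1\log\frac{em_1}{k_1}+k_2\log\frac{em_2}{k_2}\Big).$$

We next treat smooth models. Let $\Phi:\mathbf R^k\to\mathbf R^n$ be twice continuously differentiable. Call $t$ *regular* if $\Phi'(t)$ is injective, $\|\Phi(t)\|=1$, and $\Phi(t)$ lies in the range of $\Phi'(t)$. The last condition says that the model is conic at $t$. It holds automatically if $\Phi$ is linear in one group of its variables. At a regular point put

$$\chi(t)=2+\|t\|+\|\Phi'(t)\|+\frac1{\sigma_{\min}(\Phi'(t))}+\max_{\|t'-t\|\le1}\|\Phi''(t')\|,$$

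where $\sigma_{\min}$ is the least singular value.

**Theorem 5.** *For every such $\Phi$ there is a norm $N$ on $\mathbf R^n$ such that, at every regular point $t$,*

$$D_N(\Phi(t))\le Ck\log(n\chi(t)).$$

Finally, consider $T$ signals that are sparse in a common unknown basis. They form the columns of $AS$, where $A$ is an invertible $n\times n$ matrix and $S$ is $n\times T$. Call $S$ *normalized* if its entries lie in $[-1,1]$ and each row contains an entry equal to $1$. If no row vanishes, this can be arranged by rescaling the columns of $A$.

Let $S^{(i)}$ be obtained from $S$ by keeping the columns in which row $i$ is zero, and then deleting row $i$. Put

$$\delta(S)=\min\Big\{1,\ \min_i\min_{\|v\|=1}\|v^{\mathsf T}S^{(i)}\|\Big\},\qquad\kappa(A)=\|A\|\,\|A^{-1}\|.$$

Thus $\delta(S)>0$ means that, for each $i$, the signals that do not use the $i$th basis vector span a hyperplane.

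**Theorem 6.** *Let $n\ge2$. There is a norm $N$ on $\mathbf R^{n\times T}$, depending only on $n$ and $T$, such that*

$$D_N(AS)\le C\,(n^2+\|S\|_0)\,\log\frac{nT\kappa(A)}{\delta(S)} \tag{7}$$

*for every invertible $A$ and every normalized $S$ with $\delta(S)>0$.*

For example, Balan et al. (2005) discuss sources with disjoint supports. Such sources have $\delta(S)=1$ and $\|S\|_0\le T$. One convex problem then estimates $AS$ with error $O(\sigma^2(n^2+T)\log(nT\kappa(A)))$ at every noise level, without knowledge of $A$. The raw data have error $\sigma^2nT$.

**Remark 7.** Theorems 5 and 6 are optimal up to their logarithms. Let $N$ be any norm. The function $N\circ\Phi$ is locally Lipschitz, hence differentiable at almost every $t$. At such a $t$, every $w\in\partial N(\Phi(t))$ satisfies $\Phi'(t)^{\mathsf T}w=\nabla(N\circ\Phi)(t)$. If $\Phi'(t)$ is injective, the subdifferential therefore lies in an affine space of codimension $k$, and $D_N(\Phi(t))\ge k$. In Theorem 6 the number of parameters is $k=n^2+\|S\|_0-n$.

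## IV. PROOF OF RESULTS

*Proof of Proposition 1.* Write $\hat\theta=\hat\theta_h(x)$ and $w=\mathrm{Proj}_P(x/\sigma)$. Then $w\in\partial h(\hat\theta)$ and $\sigma w=\theta+\sigma\xi-\hat\theta$. For $v\in\partial h(y)$ we have $\langle w-v,\hat\theta-y\rangle\ge0$, which is the same as

$$\|\hat\theta-\theta\|^2+\|\hat\theta-y\|^2-\|\theta-y\|^2\le2\sigma\langle\xi-v,\hat\theta-y\rangle .$$

The right side is at most $\sigma^2\|\xi-v\|^2+\|\hat\theta-y\|^2$. Taking $v$ nearest to $\xi$ proves (a). The choice $y=\theta$ gives $R_h(\theta,\sigma)\le D_h(\theta)$.

For the reverse inequality, note that $(\hat\theta-\theta)/\sigma=\xi-w$, and that $\langle\theta+\sigma(\xi-w),w'-w\rangle\le0$ for all $w'\in P$. With $\xi$ fixed and $\sigma\to0$, every limit point of $w$ thus lies in $\partial h(\theta)$. Fatou's lemma gives (b).

For (c), let $K$ be the cone generated by $\{z:h(\theta+z)\le h(\theta)\}$. We have $\langle v,z\rangle\le0$ for $v\in\partial h(\theta)$ and $z\in K$. Hence

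$$\omega:=\mathbf E\sup_{z\in K,\,\|z\|=1}\langle\xi,z\rangle\le\sqrt{D_h(\theta)}.$$

Gordon's inequality (Tropp, 2015) states that $\|\Gamma z\|\ge\sqrt{p-1}-\omega-u$ for all unit $z\in K$, with probability at least $1-e^{-u^2/2}$. On this event $K\cap\ker\Gamma=\{0\}$. □

The proof of Theorem 2 has three steps. We choose the dual ball of $N$ by maximizing a functional, which gives an upper bound for a Gaussian integral. A transport argument gives a lower bound for the same integral. Comparing the two bounds controls the risk.

Let $\gamma$ be the standard Gaussian measure and $\varphi$ its density. A *convex body* is a compact convex set with nonempty interior.

**Lemma 8.** *Let $h_j$ be penalties with sets $P_j$, and let $\sum_je^{-L_j}\le1$. There is a convex body $Q=-Q$ such that, for every $j$ and every $y$ with $h_j(y)<\infty$,*

$$\int_{Q/2+P_j}e^{2\langle z,y\rangle}\,d\gamma(z)\le e^{L_j+1+2h_j(y)}\int_Qe^{\langle w,y\rangle}\,d\gamma(w). \tag{8}$$

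*Proof.* Put $\varepsilon_j=2e^{-L_j-1}$, so that $\sum\varepsilon_j\le2/e$. Fix a closed centered ball of Gaussian measure greater than $2/e$. On the nonempty, symmetric, compact convex subsets of this ball, consider

$$J(Q)=\gamma(Q)-\sum_j\varepsilon_j\,\gamma(Q/2+P_j).$$

If closed convex sets converge in Hausdorff distance, their indicators converge off the boundary of the limit, which is a null set. Hence $J$ is continuous. By Blaschke's selection theorem it has a maximizer $Q$. The ball itself has $J>0$, so $J(Q)>0$. In particular $Q$ is a convex body.

Fix $j$ and write $M=Q/2+P_j$. From $J(Q)>0$ we get

$$\gamma(M)\le e^{L_j+1}\gamma(Q)/2. \tag{9}$$

This proves (8) for $y=0$. For $y\neq0$ we claim that, for every real $u$,

$$\gamma\{z\in M:2\langle z,y\rangle-2h_j(y)>u\}\le e^{L_j+1}\,\gamma\{w\in Q:\langle w,y\rangle>u\}. \tag{10}$$

For $u\le0$ this follows from (9) and the symmetry of $Q$. For $u>0$, replace $Q$ by $Q'=\{w\in Q:|\langle w,y\rangle|\le u\}$. The first term of $J$ decreases by $2\gamma\{w\in Q:\langle w,y\rangle>u\}$. None of the sets $Q/2+P_i$ grows, and $Q'/2+P_j$ misses the set on the left of (10). So $J(Q')\le J(Q)$ implies (10).

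Multiplying (10) by $e^u$ and integrating over $u\in\mathbf R$ gives (8). □

**Definition 9.** A map $a:\mathbf R^n\to\mathbf R^n$ is *proximal* if it is 1-Lipschitz and is the gradient of a convex function.

Projections onto closed convex sets are proximal. The class is preserved by convex combinations, by translations of the argument or the value, and by $a\mapsto\mathrm{id}-a$. The derivative $a'$ exists almost everywhere and is symmetric, with $0\preceq a'\preceq I$. Gaussian integration by parts gives

$$\mathbf E\langle\xi,a\rangle=\mathbf E\,\mathrm{tr}\,a'\ge\mathbf E\|a'\|_F^2 . \tag{11}$$

Here and below, maps inside an expectation are evaluated at $\xi$.

For a symmetric matrix $X$ with $0\preceq X\prec I$, put $\psi(X)=-\mathrm{tr}\,X-\log\det(I-X)$.

**Lemma 10.** *If $0\preceq X\prec I$ and $0\preceq Y\preceq I$, then*

$$\psi\big(\tfrac38X+\tfrac58Y\big)\le\psi(X)+4\|Y\|_F^2 .$$

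*Proof.* Fiedler (1971) proved that the determinant of a sum of two symmetric matrices is at least $\prod_i(p_i+q_i)$, for some pairing of their eigenvalues $p_i$ and $q_i$. Apply this to $\frac38(I-X)$ and $\frac58(I-Y)$. Since the trace is linear, it remains to treat scalars $X,Y$. Let $u=\frac38X+\frac58Y$, and note that $\psi$ is nonnegative and increasing on $[0,1)$.

If $Y\le X$, then $\psi(u)\le\psi(X)$. If $X<Y\le\frac12$, then $\psi(u)\le\psi(Y)\le Y^2$. If $Y>\max(X,\frac12)$, then $u\ge X$ and $1-u\ge\frac38(1-X)$, so

$$\psi(u)\le\psi(X)+\log\tfrac83\le\psi(X)+4Y^2 .\qquad\square$$

**Lemma 11.** *Let $Q$ be a convex body, $y\in\mathbf R^n$, and $Z=\int_Qe^{\langle w,y\rangle}d\gamma(w)$. There is a proximal map $a$ such that $F=\mathrm{id}-a$ takes values in $Q$ and the following holds. If $d$ is proximal and $G=\mathrm{id}-\frac38a-\frac58d$ takes values in a closed set $M$, then*

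$$\log\Big(\frac1Z\int_Me^{2\langle z,y\rangle}d\gamma(z)\Big)\ge\mathbf E\Big[\tfrac5{16}\big(\|a\|^2-\|d\|^2\big)-4\|d'\|_F^2+\langle2G-F,y\rangle\Big]. \tag{12}$$

*Proof.* We use Caffarelli's contraction theorem (Caffarelli, 2000; see also Fathi et al., 2020). It states that if a probability measure has density $e^{-W}$ with respect to $\gamma$, where $W:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is convex, then it is the image of $\gamma$ under a 1-Lipschitz gradient of a convex function.

Let $F$ be this map for the density $Z^{-1}e^{\langle w,y\rangle}1_Q(w)$, and put $a=\mathrm{id}-F$. By continuity $F$ takes all its values in $Q$. The change of variables equation (McCann, 1997) holds almost everywhere:

$$\varphi(\xi)=Z^{-1}e^{\langle F(\xi),y\rangle}\varphi(F(\xi))\det F'(\xi). \tag{13}$$

Thus $F'\succ0$, and so $G'\succeq\frac38F'\succ0$, almost everywhere.

The map $G$ is the gradient of a convex function. If it takes the same value at two points, it is constant on the segment between them. Hence it is injective on the set where $G'$ exists and is invertible. The area formula and (13) give

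$$\frac1Z\int_Me^{2\langle z,y\rangle}d\gamma\ge\mathbf E\exp\Big(\langle2G-F,y\rangle+\frac{\|F\|^2-\|G\|^2}2+\log\frac{\det G'}{\det F'}\Big). \tag{14}$$

Put $g=\frac38a+\frac58d$. By convexity of the squared norm,

$$\frac{\|F\|^2-\|G\|^2}2=\langle\xi,g-a\rangle+\frac{\|a\|^2-\|g\|^2}2\ge\langle\xi,g-a\rangle+\tfrac5{16}\big(\|a\|^2-\|d\|^2\big).$$

By Lemma 10,

$$\log\frac{\det G'}{\det F'}=-\mathrm{tr}(g'-a')+\psi(a')-\psi(g')\ge-\mathrm{tr}(g'-a')-4\|d'\|_F^2 .$$

Insert these integrable lower bounds in (14) and apply Jensen's inequality. The terms $\langle\xi,g-a\rangle$ and $-\mathrm{tr}(g'-a')$ cancel in expectation, by (11). □

*Proof of Theorem 2.* Enlarge the family to contain both $h_j$ and $2h_j$, each with weight $L_j+\log2$. Let $Q$ be given by Lemma 8 for the enlarged family, and define the norm

$$N(z)=\max_{w\in2Q}\langle w,z\rangle .$$

Fix a member $h$ of the enlarged family, with set $P$ and weight $L$. By (4), risks and degrees of freedom depend only on $\theta/\sigma$, so we take $\sigma=1$.

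*The given estimator.* Write

$$Y(\xi)=\mathrm{Proj}_P(\theta+\xi)=\xi-c(\xi).$$

Then $c$ is proximal and $\hat\theta_h=\theta+c$. Set

$$r=\mathbf E\|c\|^2=R_h(\theta,1),\qquad f=\mathbf E\langle\xi,c\rangle=\mathrm{df}_h(\theta,1),\qquad\bar c=\mathbf Ec,\qquad y=\theta+\bar c .$$

For $w\in P$, the projection property gives $\langle w,\theta+c\rangle\le\langle Y,\theta+c\rangle$. Take expectations, and then the supremum over $w$:

$$h(y)\le\mathbf E\langle Y,\theta+c\rangle=\langle\mathbf EY,y\rangle+f-\mathbf E\|c-\bar c\|^2\le\langle\mathbf EY,y\rangle+f. \tag{15}$$

In particular $h(y)$ is finite.

*The new estimator at the signal $y$.* Its error is the proximal map

$$b(\xi)=\xi-\mathrm{Proj}_{2Q}(y+\xi).$$

The map $U=(\mathrm{id}-b)/2$ takes values in $Q$. Let $a$ and $F$ be given by Lemma 11 for $Q$ and $y$. Put

$$\alpha^2=\mathbf E\|a\|^2,\qquad\beta^2=\mathbf E\|b\|^2,\qquad f_b=\mathbf E\langle\xi,b\rangle\ge0 .$$

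Since $2F\in2Q$, the projection property gives $\langle y+b,F-U\rangle\le0$. Also $F-U=\xi/2+b/2-a$. Therefore

$$\mathbf E\langle U-F,y\rangle\ge\mathbf E\langle b,F-U\rangle\ge\tfrac12f_b+\tfrac12\beta^2-\alpha\beta . \tag{16}$$

*The comparison.* Define

$$G=\tfrac12\big(\tfrac34F+\tfrac14U\big)+\big(\tfrac9{16}Y+\tfrac7{16}\mathbf EY\big).$$

By convexity, $G$ takes values in the closed set $M=Q/2+P$. Expanding the definitions gives

$$G=\mathrm{id}-\tfrac38a-\tfrac58d,\qquad d=\tfrac1{10}(b+9c+7\bar c).$$

The map $d$ is proximal. From $\|\bar c\|^2\le r$ and (11) we obtain

$$\tfrac5{16}\mathbf E\|d\|^2\le\tfrac5{16}\Big(\frac{\beta+16\sqrt r}{10}\Big)^2\le\frac{\beta^2}{160}+2r,$$

$$4\,\mathbf E\|d'\|_F^2\le\frac{8(f_b+81f)}{100}\le\frac{f_b}{12}+7f .$$

By (15) and (16),

$$\mathbf E\langle2G-F,y\rangle=\tfrac14\mathbf E\langle U-F,y\rangle+2\langle\mathbf EY,y\rangle\ge\frac{f_b+\beta^2}8-\frac{\alpha\beta}4+2h(y)-2f .$$

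These three estimates bound the right side of (12) from below. By (8), its left side is at most $L+1+2h(y)$. The terms $2h(y)$ cancel, and $f_b$ appears with a positive coefficient, so

$$L+1+2r+9f\ge\frac{5\alpha^2}{16}-\frac{\alpha\beta}4+\frac{19\beta^2}{160}\ge\frac{\beta^2}{15}.$$

The last step uses $\alpha\beta/4\le5\alpha^2/16+\beta^2/20$.

At the signal $\theta$, the error of $\hat\theta_N$ is $\xi-\mathrm{Proj}_{2Q}(\theta+\xi)$. It differs from $b(\xi)$ by at most $\|\theta-y\|\le\sqrt r$. Hence

$$R_N(\theta,1)\le2\beta^2+2r\le62r+270f+30(L+1). \tag{17}$$

With $h=h_j$ this is (5).

*Noise sensitivity.* Suppose $D=D_{h_j}(\theta)$ is finite, and now take $h=2h_j$, so that $P=2P_j$. Let $v(\xi)$ be the point of $\partial h_j(\theta)$ nearest to $\xi$. The projection property gives $\langle\theta+c,2v-Y\rangle\le0$. Since $2v$ maximizes $\langle\cdot,\theta\rangle$ over $P$, we also have $\langle\theta,2v-Y\rangle\ge0$. Thus $\langle c,2v-Y\rangle\le0$, that is,

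$$\langle\xi,c\rangle+\|c\|^2\le2\langle c,\xi-v\rangle .$$

Taking expectations gives $f+r\le2\sqrt{rD}$. Since $f\ge0$, this implies $r\le4D$, and then $f+r\le4D$.

The number $D$ does not change when $\theta$ is replaced by $\theta/\sigma$. So (17) gives $R_N(\theta,\sigma)\le C(D+L_j+1)$ for every $\sigma$. Proposition 1(b) yields (6). □

*Proof of Corollary 4.* Choose $k_1\ge1$ columns of $A_1$ and $k_2\ge1$ columns of $A_2$, with spans $V_1$ and $V_2$. Let $H$ be the space of matrices with column space in $V_1$ and row space in $V_2$. Put $\lambda=\sqrt{k_1}+\sqrt{k_2}$. Let $h$ be $\lambda$ times the nuclear norm on $H$, and $+\infty$ elsewhere.

Let $\Theta\in H$ have rank at most $r$ and reduced singular value decomposition $U_1\Sigma U_2^{\mathsf T}$. Then $\partial h(\Theta)$ contains every matrix $\lambda U_1U_2^{\mathsf T}+W+W'$ such that

$$W\in H,\qquad U_1^{\mathsf T}W=0,\qquad WU_2=0,\qquad\|W\|\le\lambda,\qquad W'\perp H .$$

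The component of the noise in the space available to $W$ is a standard Gaussian matrix $\Xi$ of size at most $k_1\times k_2$. The rest of $H$ has dimension at most $r(k_1+k_2)$. Truncating the singular values of $\Xi$ at $\lambda$ gives

$$D_h(\Theta)\le r(k_1+k_2)+r\lambda^2+\min(k_1,k_2)\,\mathbf E(\|\Xi\|-\lambda)_+^2\le4r(k_1+k_2).$$

Here we used the bound $\mathbf P(\|\Xi\|>\lambda+u)\le e^{-u^2/2}$ (Davidson and Szarek, 2001).

Give $h$ the weight $k_1\log(e^2m_1/k_1)+k_2\log(e^2m_2/k_2)$. As in Remark 3, these weights satisfy the hypothesis of Theorem 2, and (6) gives the result. □

*Proof of Theorem 5.* We cut the model into small pieces, give each piece its own penalty, and merge.

For an integer $\ell\ge1$, put $K=2^\ell$ and $\varepsilon=1/(K^4\sqrt n)$. The regular points with $\chi(t)\le K$ lie in a ball of radius $K$. Partition them into at most $(1+4K/\varepsilon)^k\le(5K^5\sqrt n)^k$ pieces of diameter at most $\varepsilon$.

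Fix a nonempty piece, with image $X$ under $\Phi$. Let $y=\Phi(t)$ and $y'=\Phi(t')$ for $t,t'$ in the piece, and let $V_y$ be the range of $\Phi'(t)$. Taylor's formula gives

$$\|y'-y-\Phi'(t)(t'-t)\|\le\tfrac K2\|t'-t\|^2 .$$

It follows that $\|t'-t\|/(2K)\le\|y'-y\|\le2K\varepsilon$, and therefore

$$\mathrm{dist}(y'-y,V_y)\le2K^3\|y'-y\|^2 . \tag{18}$$

Choose $y_0\in X$, put $\rho=2K^3\sqrt n$, and let $h$ be the penalty with set

$$P=\{w:\langle w,y'\rangle\le\rho\|y'-y_0\|^2\ \text{ for all }y'\in X\}.$$

Take $v\perp V_y$ with $\|v\|\le\sqrt n$, and put $w=2\rho(y-y_0)+v$. The points of $X$ are unit vectors and $y\in V_y$, so

$$\langle w,y'\rangle=\rho\|y'-y_0\|^2-\rho\|y'-y\|^2+\langle v,y'-y\rangle\le\rho\|y'-y_0\|^2$$

by (18). Equality holds at $y'=y$. Hence $w\in\partial h(y)$.

Now $\|2\rho(y-y_0)\|\le8$ and $\mathbf E(\|\xi\|-\sqrt n)^2\le2$. Thus $\sqrt{D_h(y)}\le8+\sqrt k+\sqrt2$ for every $y\in X$.

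Give each penalty of level $\ell$ the weight $\ell\log2+k\log(5K^5\sqrt n)$, and apply Theorem 2 to all levels together. Every regular $t$ lies in a piece with $K<2\chi(t)$, so (6) gives the claim. □

*Proof of Theorem 6.* A *pattern* consists of a set of $q$ positions in an $n\times T$ matrix, with one of them marked in each row. There are at most $(2nT)^q$ patterns of size $q$. The weights $L=q\log(4nT)$ therefore satisfy the hypothesis of Theorem 2.

For each pattern let $\Phi(A,S)=AS$, where $S$ vanishes off the pattern and equals $1$ at the marked positions. This map has $k=n^2+q-n$ free variables and is linear in $A$. Theorem 5 gives one norm for each pattern. Let $N$ be obtained by merging these norms with Theorem 2.

Now fix $A$ and $S$ as in the statement. Use the pattern given by the support of $S$, with an entry $1$ marked in each row. Put $\delta=\delta(S)$ and $\Lambda=nT\kappa(A)/\delta\ge2$. Multiplying $A$ by a positive number, we may assume $\|AS\|_F=1$. It suffices to show that $t=(A,S)$ is regular with $\chi(t)\le9\Lambda^3$.

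Since $1\le\|S\|_F\le\sqrt{nT}$, we have $\sigma_{\min}(A)\le1$ and $\|A\|\ge1/\sqrt{nT}$. Hence $\|A\|\le\kappa(A)$ and $\|A^{-1}\|\le\Lambda$. It follows that $\|t\|\le2\Lambda$ and $\|\Phi'(t)\|\le2\Lambda$. Also $\|\Phi''\|\le1$ everywhere.

It remains to bound $\sigma_{\min}(\Phi'(t))$. Let $(\dot A,\dot S)$ be a variation of the free variables, and write $\dot A=AE$. Its image under $\Phi'(t)$ is $AH$, where $H=ES+\dot S$. Denote the $i$th row of $H$ by $H_i$.

In the columns where row $i$ of $S$ vanishes, so does row $i$ of $\dot S$. By the definition of $\delta$, the off-diagonal part of row $i$ of $E$ therefore has norm at most $\|H_i\|/\delta$. At the marked position of row $i$, the entry of $S$ is $1$ and that of $\dot S$ is $0$. This gives $|E_{ii}|\le(1+\sqrt n/\delta)\|H_i\|$. Consequently

$$\|E\|_F\le\frac{3\sqrt n}\delta\|H\|_F\le3\Lambda\|H\|_F,$$

and

$$\|\dot A\|_F+\|\dot S\|_F\le2\Lambda\|E\|_F+\|H\|_F\le7\Lambda^2\|H\|_F\le7\Lambda^3\|AH\|_F .$$

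So $\Phi'(t)$ is injective, and $\chi(t)\le3+4\Lambda+7\Lambda^3\le9\Lambda^3$. □

## V. TWO EXAMPLES

Our first example shows that the factor multiplying $D_{h_j}$ in (6) cannot be smaller than $3/2$, even for two penalties.

In $\mathbf R^k\times\mathbf R^k$, let $h_1$ and $h_2$ vanish on the first and second factor respectively, and be infinite elsewhere. Each has noise sensitivity $k$ on its own factor. Let $N$ be any norm with $D_N\le R$ at all nonzero points of both factors.

Write $\xi=(\xi_1,\xi_2)$, and let $\eta$ be an independent standard Gaussian vector in $\mathbf R^k$. After exchanging the factors if necessary, $\mathbf EN(\eta,0)\ge\mathbf EN(0,\xi_2)$. Let $w=(w_1,w_2)$ be the point of $\partial N(\eta,0)$ nearest to $\xi$. The function $N(\cdot,0)$ is differentiable almost everywhere, so $w_1$ is almost surely a function of $\eta$. Hence

$$R\ge k+\mathbf E\|w_1\|^2+\mathbf E\|\xi_2-w_2\|^2 .$$

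On the other hand, $\langle w_1,\eta\rangle=N(\eta,0)$ and $\langle w_2,\xi_2\rangle\le N(0,\xi_2)$. By the Cauchy–Schwarz inequality,

$$k\le\mathbf E\big[\langle w_1,\eta\rangle+\langle\xi_2-w_2,\xi_2\rangle\big]\le\sqrt{2k(R-k)} .$$

Thus $R\ge3k/2$.

Our second example shows that the term $L_j$ is needed, and that the estimators being merged cannot be arbitrary.

Consider the $2^n$ signals with coordinates $\theta_i=\pm2^{-i}$. Each spans a line. The penalty that is zero on this line and infinite elsewhere has noise sensitivity $1$ there, and we may take $L_j=n\log2$.

Let $N$ be any norm. Suppose that two of these signals, $\theta$ and $\theta'$, differ only in coordinate $i$, with $\theta_i>0$. Monotonicity of $\partial N$ gives $w_i\ge w_i'$ for all $w\in\partial N(\theta)$ and $w'\in\partial N(\theta')$. So either $w_i\ge0$ throughout $\partial N(\theta)$, or $w_i'\le0$ throughout $\partial N(\theta')$.

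There are $n2^{n-1}$ such pairs, so some signal receives a sign constraint in at least $n/2$ coordinates. Each constraint contributes at least $1/2$ to the mean squared distance. At that signal $D_N\ge n/4$, which is of the order of $L_j$.

By contrast, the discontinuous estimator $\hat\theta_i=2^{-i}\,\mathrm{sign}(x_i)$ has normalized risk at most

$$4\sum_iu_i^2e^{-u_i^2/2}\le C,\qquad u_i=2^{-i}/\sigma,$$

for all these signals and all $\sigma$. No norm can match it up to a factor independent of $n$.

## VI. CONCLUSIONS

Selection among countably many norm-penalized estimators can be replaced by one norm penalty. Up to a constant factor, the price in noise sensitivity is the weight $L_j$ familiar from $l^0$ model selection. At a fixed noise level the bound also contains the degrees of freedom. In particular, one norm estimates nondegenerate sparse signals in an unknown basis, with a noise sensitivity that matches the number of parameters up to the logarithm in (7).

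Three questions remain. We do not know whether the degrees of freedom can be removed from (5). We do not know whether the dependence on conditioning in Theorems 5 and 6 can be removed for polynomial models. Finally, the body in Lemma 8 is not explicit, and it would be useful to identify families for which a body satisfying (8) can be computed efficiently.
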